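# Database-by-Database Limits for Knowledge Compilation of Query Lineages

Claude

*Autonomous unpublished manuscript*

## Abstract

For unions of conjunctive queries (UCQs), SDDs and OBDDs are known to have the same power when each query is judged by its worst database. We ask whether this remains true on each individual database, and show that it does, up to a quasipolynomial.

Fix a UCQ with at most $k$ join variables per disjunct. If its lineage on a database of $n$ tuples has an SDD of size $s$, then the database can be rewritten, in polynomial time and without knowing the SDD, into one that has the same lineage and treewidth $O(\log s)$. It follows that the lineage has an OBDD of size $n^{O(\log^k s)}$, and that it can be compiled in time quasipolynomial in the size of its best SDD. The OBDD bound is tight for every $k$. If inequalities are allowed in the query, the gap becomes exponential.

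The main tool is a description, up to a polynomial, of the communication complexity of every UCQ lineage under every partition of its variables.

## 1 Introduction

Evaluating a query over a probabilistic database is a weighted model counting problem. Each tuple is a Boolean variable, and the function to be counted is the *lineage*, which says which sets of tuples satisfy the query. A standard approach is to compile the lineage into a representation on which counting is easy, such as an *Ordered Binary Decision Diagram (OBDD)* or a *Sentential Decision Diagram (SDD)* [Darwiche, 2011].

For general Boolean functions, SDDs can be exponentially smaller than OBDDs [Bova, 2016]. Beame and Liew [2015], building on Jha and Suciu [2013], showed that this advantage disappears for *unions of conjunctive queries (UCQs)* in the following sense. Either a UCQ has linear-size OBDDs on all databases, or there are databases on which it needs exponential-size SDDs. Bova and Szeider [2017] later strengthened the lower bound.

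These theorems judge a query by its worst database, but a compiler is run on one particular database. A query that is hard in the worst case has many easy databases, and on these SDDs might still be exponentially better than OBDDs. We therefore ask:

> On which databases does a given UCQ have a small SDD, and does it have a small OBDD on the same databases?

In this paper we answer both parts, up to quasipolynomials. Fix a UCQ in which each disjunct has at most $k$ *join variables*, that is, variables that occur in two or more atoms. Given a database $D$ with $n$ tuples, we compute in polynomial time a database $D^*$ that has the same lineage and is obtained by splitting elements of $D$ into copies. Let $s$ be the size of the smallest SDD for the lineage. We prove the following.

1. The treewidth of $D^*$ is $O(\log s)$. Conversely, treewidth less than $\tau$ gives an SDD of size $n2^{O(\tau^k)}$.
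2. The lineage has an OBDD of size $n^{O(\log^k s)}$.
3. An SDD for the lineage can be found from $D$ alone in time $n^{O(1)}2^{O(\log^k s)}$. For $k=1$ this is polynomial in $n$ and $s$.
4. Bound (2) is tight for every $k$. There is a conjunctive query with $k$ join variables, and there are databases on which it has polynomial-size SDDs and needs OBDDs of size $n^{\Omega(\log^k n)}$.
5. There is a UCQ with inequalities that has polynomial-size SDDs on all databases and needs OBDDs of size $2^{\Omega(\sqrt n)}$ on some.

To prove (1)–(3), we divide the tuples between Alice and Bob in an arbitrary way and count the elements of $D^*$ that occur on both sides. If there are $b$ such elements, we show that the lineage contains a set disjointness problem of size $\Omega(b)$, and also that it can be computed with a single message of $O(b^k+1)$ bits. The same $D^*$ works for all partitions. So for UCQ lineages the communication method of Beame and Liew has a converse.

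**Related work:** Splitting elements while preserving the lineage is called *unfolding*. It was introduced by Amarilli et al. [2016] to link query-based and database-based tractability. They showed that inversion-free UCQs, the ones that are easy on all databases, admit unfoldings of bounded treewidth. Result (1) shows that unfoldings account for every small SDD of every UCQ lineage. We know of no earlier result of this kind.

The closest lower bounds for individual inputs are those of Amarilli et al. [2018, 2020]. They show that a monotone DNF needs structured d-DNNFs of size exponential in its treewidth, provided that its terms have bounded size and each variable occurs a bounded number of times. Lineages need not meet the second condition, and without it the conclusion fails: the lineage of $R(x)\wedge T(y)$ can have treewidth $n/2$, yet it has a linear-size OBDD. The same authors obtain bounds in terms of the treewidth of the database for a special class of "intricate" queries with inequalities over binary relations. Our results cover all UCQs and all databases. For unstructured d-DNNFs, Mengel and Vinall-Smeeth [2026] recently proved exponential lower bounds for non-hierarchical self-join-free queries on worst-case databases.

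To our knowledge, the largest gap previously known between SDDs and OBDDs for UCQ lineages is the $n^{\Omega(\log n)}$ that follows from Razgon [2014]. Our proof of (4) borrows his idea of arranging gadgets along a tree. Result (5) corrects a statement of Bova and Szeider [2017], as we explain in Section 5.2.

**Roadmap:** Section 2 contains definitions and the known facts that we use. Section 3 constructs $D^*$ and relates it to communication complexity. Section 4 derives (1)–(3), and Section 5 proves (4) and (5).

## 2 Background and Definitions

**Definition 2.1.** A *vtree* for a set of variables is a full binary tree with those variables as its leaves. We write $\mathrm{Vars}(u)$ for the set of variables below a vertex $u$. An *SDD respecting $u$* is one of the following:

- a constant $\top$ or $\bot$;
- a literal of the variable at $u$, if $u$ is a leaf;
- a set of pairs $\{(\alpha_1,\beta_1),\dots,(\alpha_j,\beta_j)\}$, computing $\bigvee_i\alpha_i\wedge\beta_i$, if $u$ is internal. The *primes* $\alpha_i$ respect the left child of $u$, the *subs* $\beta_i$ respect the right child, and every assignment satisfies exactly one prime.

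Equal sub-SDDs are shared, and the *size* of an SDD is the number of gates in the resulting circuit.

A *structured DNNF* is a circuit of $\wedge$ and $\vee$ gates over literals, together with a vtree, in which each $\wedge$ gate has two inputs whose variables lie below the left and right children of some vtree vertex. It is a *structured d-DNNF* if the inputs of each $\vee$ gate are mutually exclusive. Every SDD is a structured d-DNNF.

We use the following theorem of Pipatsrisawat and Darwiche [2010] and Bova et al. [2016], as stated in [Bova and Szeider, 2017, Theorem 1]. Beame and Liew [2015] give a direct proof for SDDs.

**Proposition 2.2.** *Suppose that $f$ has a structured DNNF of size $s$, and let $u$ be a vertex of its vtree. Then $f^{-1}(1)$ is a union of at most $s$ rectangles with respect to the partition of the variables into $\mathrm{Vars}(u)$ and its complement. For a structured d-DNNF the rectangles can be taken disjoint.*

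We need two standard facts about OBDDs (see [Wegener, 2000; Darwiche, 2011]). Fix an order on the $n$ variables of $f$, and let $N_i$ be the number of distinct subfunctions obtained by assigning the first $i$ variables. First, the smallest OBDD for $f$ in this order has size between $\max_iN_i$ and $\sum_iN_i$. Second, $f$ has an SDD of size $O(\sum_iN_i)$ on the right-linear vtree for this order.

We turn to queries. A *database* is a finite set of *tuples* $R(a_1,\dots,a_j)$ with $j\ge1$, and $\mathrm{dom}(X)$ is the set of *elements* occurring in a set $X$ of tuples. A *homomorphism* is a map on elements that sends tuples to tuples.

**Definition 2.3.** A *conjunctive query* is a nonempty finite set of atoms over existentially quantified variables, with no constants. A *UCQ* $q$ is a finite disjunction of conjunctive queries. We write $X\models q$ if some disjunct has a homomorphism to $X$.

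The *lineage* $\Phi_q^D$ has one variable for each tuple of $D$. Identifying assignments with subsets, it accepts $X\subseteq D$ iff $X\models q$. A *minimal match* is an inclusion-minimal set of tuples that satisfies $q$.

If $X\models q$ and $X$ has a homomorphism to $Y$, then $Y\models q$. We use this repeatedly.

Throughout, $q$ is fixed and hidden constants may depend on it. Each disjunct has at most $t$ atoms and at most $k$ join variables, where $k\geq1$. All relations have arity at most $r$. A minimal match therefore has at most $t$ tuples and at most $L=rt$ elements. We write $n=|D|$ and assume $n\ge2$.

**Definition 2.4.** The *boundary* of $A\subseteq D$ is $\partial A=\mathrm{dom}(A)\cap\mathrm{dom}(D\setminus A)$. The *width* in $D$ of a vtree for the tuples of $D$ is $\max_u|\partial\,\mathrm{Vars}(u)|$. The *treewidth* $\mathrm{tw}(D)$ is that of the graph on $\mathrm{dom}(D)$ in which two elements are adjacent when they occur in a common tuple.

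The next lemma is the usual comparison of branchwidth and treewidth [Robertson and Seymour, 1991].

**Lemma 2.5.** *If $D$ has a vtree of width $w$, then $\mathrm{tw}(D)<\max(2w,r)$. Conversely, a tree decomposition with bags of size at most $\tau$ can be turned in polynomial time into a vtree of width at most $\tau$.*

*Proof.* Given a vtree, put each element in the bags of the smallest subtree that connects the tuples containing it. A leaf bag has at most $r$ elements. Each element of an internal bag is in the boundary of one of the two children.

Given a tree decomposition, copy bags until the tree is binary and each tuple has its own leaf bag containing its elements. Remove the branches without such a leaf and suppress vertices with one child. Every boundary is then contained in a bag. ∎

Finally, let $(A,B)$ be a partition of $D$. In the associated communication problem, Alice holds $X\subseteq A$, Bob holds $Y\subseteq B$, and they must decide whether $X\cup Y\models q$.

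**Definition 2.6.** The partition $(A,B)$ *contains disjointness of size $p$* if there are sets $A_j\subseteq A$ and $B_j\subseteq B$, indexed by a set $J$ of size $p$, such that for all $I,I'\subseteq J$,
$$\bigcup_{j\in I}A_j\ \cup\bigcup_{j\in I'}B_j\ \models\ q\quad\Longleftrightarrow\quad I\cap I'\neq\emptyset .$$

In this case the following hold (see [Kushilevitz and Nisan, 1997]).

- The communication matrix has rank at least $2^p-1$, because the disjointness matrix is nonsingular. So any partition of the 1-inputs into rectangles has at least $2^p-1$ parts.
- Any cover of the 0-inputs by rectangles has at least $2^p$ members, because the pairs $(I,J\setminus I)$ form a fooling set.
- The randomized communication complexity is $\Omega(p)$ [Kalyanasundaram and Schnitger, 1992].

## 3 Unfoldings and Communication Complexity

A large boundary does not in itself force communication, since the query may make no use of the shared elements. In this section we split elements until every large boundary does force communication.

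### 3.1 Reducing a Database by Splitting Elements

Following Amarilli et al. [2016], an *unfolding* of $D$ is a database $U$ with a homomorphism to $D$ that is a bijection on tuples. For $X\subseteq D$, let $U[X]$ be the corresponding set of tuples of $U$. The bijection lets us regard $\Phi_q^U$ and $\Phi_q^D$ as functions of the same variables.

**Definition 3.1.** An *incidence* of $D$ is a pair $(e,a)$ in which $e$ is a tuple containing the element $a$. For a family $\mathcal F$ of subsets of $D$, take the smallest equivalence relation on incidences that relates $(e,a)$ to $(e',a)$ whenever $e$ and $e'$ lie in a common member of $\mathcal F$. Let $[e,a]$ be the class of $(e,a)$. The unfolding $U_{\mathcal F}$ replaces each tuple $e=R(a_1,\dots,a_j)$ by $R([e,a_1],\dots,[e,a_j])$.

We say that $\mathcal F$ *preserves* a minimal match $M$ if $U_{\mathcal F}[M]\models q$.

**Proposition 3.2.**

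*(a) If a minimal match $M$ belongs to $\mathcal F$, then $\mathcal F$ preserves $M$.*

*(b) If $\mathcal F$ preserves $M$, then so does every $\mathcal F'\supseteq\mathcal F$.*

*(c) If $\mathcal F$ preserves all minimal matches, then $U_{\mathcal F}$ and $D$ have the same lineage.*

*Proof.* For (a), $U_{\mathcal F}[M]$ is isomorphic to $M$. For (b), merging classes gives a homomorphism from $U_{\mathcal F}[M]$ to $U_{\mathcal F'}[M]$. For (c), if $X\models q$ then $X$ contains a minimal match, so $U_{\mathcal F}[X]\models q$. The converse holds because $U_{\mathcal F}[X]$ has a homomorphism to $X$. ∎

We put a match in the family only if it is not yet preserved, and we consider the matches with the most elements first.

**Definition 3.3.** A *pass* over $D$ starts with $\mathcal F_L=\emptyset$. For $\ell=L,L-1,\dots,1$, it forms $\mathcal F_{\ell-1}$ by adding to $\mathcal F_\ell$ all minimal matches with exactly $\ell$ elements that $\mathcal F_\ell$ does not preserve. It returns $U_{\mathcal F_0}$.

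We call $D$ *reduced* if the pass splits no element, that is, if any two incidences of the same element are equivalent under $\mathcal F_0$.

By Proposition 3.2(a) and (b), for every $\ell$,
$$\mathcal F_\ell\text{ preserves every minimal match with more than }\ell\text{ elements.}\tag{$*$}$$

For example, let $q=R(x,y)\wedge S(x',y)$ and $D=\{R(a_i,b),S(a_i,b): i\in[m]\}$ with $m\ge3$. The set of $R$-tuples has a boundary of size $m+1$, although one bit of communication suffices. The pass first adds the three-element matches $\{R(a_i,b),S(a_j,b)\}$ with $i\ne j$, and these connect all incidences of $b$. The two-element matches are then already preserved, so every $a_i$ is split and the boundary shrinks to one element. Taking the two-element matches first would have split nothing.

**Lemma 3.4.** *From $D$ one can compute in polynomial time a reduced unfolding $D^*$ with the same lineage.*

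*Proof.* There are $O(n^t)$ minimal matches, so a pass takes polynomial time. By $(*)$ and Proposition 3.2(c), it preserves the lineage. Repeat passes until the database is reduced. Every pass but the last increases the number of elements, and this number never exceeds $rn$. An unfolding of an unfolding of $D$ is an unfolding of $D$. ∎

### 3.2 Embedding Disjointness in a Reduced Database

The following theorem is the main step of the paper. Its proof uses random maps in the manner of color-coding [Alon et al., 1995].

**Theorem 3.5.** *For every UCQ $q$ there is an $\varepsilon>0$ such that every partition $(A,B)$ of every reduced database contains disjointness of size at least $\varepsilon|\partial A|$.*

*Proof.* Let $\mathcal F_L,\dots,\mathcal F_0$ be the families built by a pass over the reduced database $D$. We may assume that $\partial A\neq\emptyset$.

*Choosing a match for each boundary element.* Let $a\in\partial A$. It has an incidence in $A$ and an incidence in $B$, and these are equivalent under $\mathcal F_0$. Some step of a chain connecting them goes from $A$ to $B$. So there is a match $M_a\in\mathcal F_0$ that has a tuple of $A$ containing $a$ and a tuple of $B$ containing $a$.

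Let $\ell_a=|\mathrm{dom}(M_a)|$ and $M'_a=U_{\mathcal F_{\ell_a}}[M_a]$. Since the pass added $M_a$, we have $M'_a\not\models q$.

*Making the matches consistent.* Classify $a$ by the isomorphism type of $M_a$ with $a$ as a distinguished element, together with the isomorphism type of $M'_a$. The number of classes is at most a constant $c$ that depends only on $q$. Let $J_0$ be a largest class. Then there are databases $M$ and $M'$, an element $z$ of $M$, and for each $a\in J_0$ isomorphisms
$$\phi_a:M_a\to M\ \text{ with }\ \phi_a(a)=z,\qquad\qquad\psi_a:M'_a\to M' .$$
All $a\in J_0$ have the same value $\ell_a=\ell$. Write $U=U_{\mathcal F_\ell}$.

Choose maps $\phi:\mathrm{dom}(D)\to\mathrm{dom}(M)$ and $\psi:\mathrm{dom}(U)\to\mathrm{dom}(M')$ uniformly and independently. Let $J$ be the set of $a\in J_0$ for which $\phi$ extends $\phi_a$ and $\psi$ extends $\psi_a$. Both $M$ and $M'$ have at most $L$ elements, so each $a\in J_0$ is in $J$ with probability at least $L^{-2L}$. Fix $\phi$ and $\psi$ so that $|J|\ge\varepsilon|\partial A|$, where $\varepsilon=L^{-2L}/c$.

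Put $W=\bigcup_{a\in J}M_a$. Then $\phi$ is a homomorphism from $W$ to $M$, and $\psi$ is a homomorphism from $U[W]$ to $M'$.

*The minimal matches inside $W$.* Let $Z_a$ be the set of tuples of $M_a$ that contain $a$. For $a\in J$,
$$a\text{ is the only element of }M_a\text{ that }\phi\text{ maps to }z.\tag{$**$}$$
In particular, $Z_a\cap M_{a'}=\emptyset$ for distinct $a,a'\in J$. We claim that every minimal match $N\subseteq W$ contains $Z_b$ for some $b\in J$.

Since $M'\not\models q$ and $\psi$ maps $U[N]$ into $M'$, the family $\mathcal F_\ell$ does not preserve $N$. By $(*)$, $N$ has at most $\ell$ elements. On the other hand, $\phi(N)$ is a subset of $M$ that satisfies $q$, so $\phi(N)=M$ by minimality. As $M$ has $\ell$ elements, $\phi$ is a bijection from $\mathrm{dom}(N)$ to $\mathrm{dom}(M)$. Let $b$ be the unique element of $N$ with $\phi(b)=z$.

Take any tuple $f$ of $M$ that contains $z$, and choose $e\in N$ with $\phi(e)=f$. Then $e$ contains $b$. Also $e\in M_a$ for some $a\in J$, and $(**)$ gives $a=b$. Hence $b\in J$ and $e=\phi_b^{-1}(f)$. As $f$ varies, these tuples $e$ make up all of $Z_b$. This proves the claim.

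*The embedding.* For $a\in J$ let $A_a=M_a\cap A$ and $B_a=M_a\cap B$. Given $I,I'\subseteq J$, let
$$X=\bigcup_{a\in I}A_a\ \cup\bigcup_{a\in I'}B_a .$$
If $a\in I\cap I'$, then $X\supseteq M_a$ and so $X\models q$.

Conversely, suppose that $X\models q$. By the claim, $X\supseteq Z_b$ for some $b\in J$. The set $Z_b$ contains a tuple of $A$, and this tuple lies in no $M_a$ with $a\in J\setminus\{b\}$, so $b\in I$. It also contains a tuple of $B$, so in the same way $b\in I'$. ∎

### 3.3 A One-Way Protocol

The upper bound holds in any database. It records partial matches, as is usual in dynamic programming over tree decompositions.

For a subset $P$ of the atoms of a disjunct $Q$, let $\mathrm{bd}(P)$ be the set of variables that occur both in $P$ and in $Q\setminus P$. These are join variables, so there are at most $k$ of them.

**Definition 3.6.** For $X\subseteq E\subseteq D$, the *signature* $\sigma_E(X)$ is the set of triples $(Q,P,g)$ such that $Q$ is a disjunct of $q$, $P\subseteq Q$, and $g:\mathrm{bd}(P)\to\partial E$ extends to a homomorphism from $P$ to $X$. A *signature on $E$* is a set of the form $\sigma_E(X)$.

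There are $O(|\partial E|^k+1)$ possible triples, so this many bits describe a signature on $E$. Also, $X\models q$ iff $\sigma_D(X)$ contains a triple with $P=Q$. We call such a signature *accepting*.

**Lemma 3.7.** *Let $E$ be the disjoint union of $E_1$ and $E_2$, and let $X_i\subseteq E_i$. Then $\sigma_E(X_1\cup X_2)$ is determined by $\sigma_1=\sigma_{E_1}(X_1)$ and $\sigma_2=\sigma_{E_2}(X_2)$, and it can be computed from them in polynomial time. We denote it by $\sigma_1\cdot\sigma_2$.*

*Proof.* Let $g:\mathrm{bd}(P)\to\partial E$. We show that $(Q,P,g)\in\sigma_E(X_1\cup X_2)$ iff there are a partition $P=P_1\cup P_2$ and triples $(Q,P_i,g_i)\in\sigma_i$ such that any two of $g,g_1,g_2$ agree wherever both are defined.

Suppose that such triples exist. A variable common to $P_1$ and $P_2$ lies in $\mathrm{bd}(P_1)\cap\mathrm{bd}(P_2)$, so the homomorphisms extending $g_1$ and $g_2$ combine into one on $P$. It extends $g$ because $\mathrm{bd}(P)\subseteq\mathrm{bd}(P_1)\cup\mathrm{bd}(P_2)$.

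Conversely, let $h:P\to X_1\cup X_2$ extend $g$, and let $P_i$ be the set of atoms that $h$ sends into $X_i$. Let $x\in\mathrm{bd}(P_1)$, so that $h(x)$ occurs in $E_1$. If $x$ occurs in $P_2$, then $h(x)$ occurs in $E_2$. Otherwise $x\in\mathrm{bd}(P)$, so $h(x)$ occurs outside $E$. In both cases $h(x)\in\partial E_1$. The same argument applies to $P_2$, so we can take $g_i$ to be the restriction of $h$ to $\mathrm{bd}(P_i)$. ∎

**Corollary 3.8.** *Let $(A,B)$ be any partition of any database $D$, and let $b$ be the size of the boundary of $D^*[A]$ in $D^*$. The one-way deterministic, two-way deterministic and randomized communication complexities of $\Phi_q^D$ under $(A,B)$ are all $\Omega(b)$ and $O(b^k+1)$.*

*Proof.* By Lemma 3.4 we may work in $D^*$. Theorem 3.5 gives the lower bound. For the upper bound, Alice sends $\sigma_A(X)$ and Bob checks whether $\sigma_A(X)\cdot\sigma_B(Y)$ is accepting. ∎

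## 4 Bounds for SDDs on Each Database

We first turn signatures into decision diagrams. Part (b) below uses the familiar device of visiting larger subtrees first, which Berkholz et al. [2026] also use to simulate tree decision diagrams by OBDDs.

**Lemma 4.1.** *Suppose that we are given a database $D$ and a vtree of width at most $w$ in $D$, where $w\ge1$.*

*(a) An SDD for $\Phi_q^D$ of size $n2^{O(w^k)}$ that respects this vtree can be built in time $n^{O(1)}2^{O(w^k)}$.*

*(b) $\Phi^D_q$ has an OBDD of size $n^{O(w^k)}$.*

*Proof.* Write $E_u=\mathrm{Vars}(u)$.

(a) Let $\hat u$ be the first vertex on the path from $u$ to the root, possibly $u$ itself, that is a left child or the root. Put $C_u=E_{\hat u}\setminus E_u$. Since $\partial C_u\subseteq\partial E_{\hat u}\cup\partial E_u$, there are $2^{O(w^k)}$ signatures on each of $E_u$ and $C_u$.

If $\hat u$ is the root, the only *target* for $u$ is the set of accepting signatures. Otherwise a target for $u$ is a set consisting of one signature on $E_{\hat u}$. For each signature $\kappa$ on $C_u$ and each target $\Theta$, define a function of $X\subseteq E_u$ by
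$$f_{u,\kappa,\Theta}(X)=1\quad\Longleftrightarrow\quad\kappa\cdot\sigma_{E_u}(X)\in\Theta .$$
At the root this function is the lineage. At a leaf it is a literal or a constant.

Let $u$ have left child $u_1$ and right child $u_2$. Then $C_{u_1}=\emptyset$, $\hat u_2=\hat u$ and $C_{u_2}=C_u\cup E_{u_1}$. Writing $\kappa_0$ for the unique signature on $\emptyset$, Lemma 3.7 gives
$$f_{u,\kappa,\Theta}=\bigvee_{\lambda}\ f_{u_1,\kappa_0,\{\lambda\}}\wedge f_{u_2,\,\kappa\cdot\lambda,\,\Theta},$$
where $\lambda$ ranges over the signatures on $E_{u_1}$. Every subset of $E_{u_1}$ has exactly one signature, so these equations define an SDD.

Each vertex contributes $2^{O(w^k)}$ gates. Using Lemma 3.7, we can list the signatures on the sets $E_u$ from the bottom up, and those on the sets $C_u$ from the top down, within the stated time.

(b) Order the leaves by a depth-first search that visits the child with more leaves first. The leaves that precede a leaf $x$ form a disjoint union of sets $E_u$, one for each step on the path from the root to $x$ that enters a child visited second. Each such step at least halves the number of leaves below, so there are at most $\log_2n$ of these sets. By Lemma 3.7, their signatures determine the subfunction on the remaining variables. Hence $N_i\le2^{O(w^k\log n)}$ for all $i$. ∎

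By Lemmas 2.5 and 4.1, if $\mathrm{tw}(D^*)<\tau$ then the lineage has an SDD of size $n2^{O(\tau^k)}$. Our main theorem gives the converse and its consequences.

**Theorem 4.2.** *Let $q$ be a UCQ with at most $k$ join variables per disjunct, let $D$ be a database with $n$ tuples, and let $s\ge2$. Suppose that $\Phi_q^D$ has an SDD or a structured d-DNNF of size at most $s$, or that $\neg\Phi_q^D$ has a structured DNNF of size at most $s$. Then:*

*(a) $\mathrm{tw}(D^*)=O(\log s)$.*

*(b) $\Phi_q^D$ has an OBDD of size $n^{O(\log^ks)}$.*

*(c) An algorithm that is given only $D$ finds an SDD for $\Phi_q^D$ of size $n2^{O(\log^ks)}$ in time $n^{O(1)}2^{O(\log^ks)}$.*

*Proof.* Let $u$ be a vertex of the vtree of the given circuit, and let $b$ be the size of the boundary of $\mathrm{Vars}(u)$ in $D^*$. By Theorem 3.5, the partition at $u$ contains disjointness of size at least $\varepsilon b$. By Proposition 2.2, either its 1-inputs can be partitioned into at most $s$ rectangles, or its 0-inputs can be covered by at most $s$ rectangles. In both cases $s\ge2^{\varepsilon b}-1$.

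So the vtree has width $O(\log s)$ in $D^*$. Part (a) follows from Lemma 2.5, and part (b) follows from Lemma 4.1(b) applied to $D^*$.

For (c), compute $D^*$ by Lemma 3.4. A tree decomposition of width at most $2\,\mathrm{tw}(D^*)+1$ can be found in time $2^{O(\mathrm{tw}(D^*))}n^{O(1)}$ [Korhonen, 2021]. Convert it to a vtree by Lemma 2.5 and apply Lemma 4.1(a) to $D^*$. The bounds follow from (a). ∎

The case $k=1$ includes the #P-hard query $h_1=R(x)S(x,y)\vee S(x,y)T(y)$ and the query $q_V=h_1\vee R(x)T(y)$ studied by Beame and Liew. For such queries, exact probabilities can be computed on every database in time polynomial in the input size and the size of the best SDD.

The hypothesis on $\neg\Phi^D_q$ covers the dual class of universal positive queries, whose lineages are obtained from $\neg\Phi_q^D$ by negating the variables. For them the OBDD simulation applies even to nondeterministic structured DNNFs.

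**Corollary 4.3.** *For every UCQ and every class of databases, the following are equivalent:*

*(i) the lineages have SDDs of quasipolynomial size;*

*(ii) the lineages have OBDDs of quasipolynomial size;*

*(iii) the negated lineages have structured DNNFs of quasipolynomial size;*

*(iv) the databases have unfoldings with the same lineage and polylogarithmic treewidth.*

*Proof.* Each of (i) and (iii) implies (iv) by Theorem 4.2(a). Lemmas 2.5 and 4.1(b) show that (iv) implies (ii). Finally, (ii) implies (i) and (iii), since an OBDD is negated by exchanging its sinks. ∎

## 5 Separating SDDs from OBDDs on Lineages

We now show that Theorem 4.2(b) cannot be improved, and that it does not extend to inequalities. In both examples the SDD guesses a short summary of its input, checks the guess in a prime, and keeps one variable back for the subs. This technique goes back to Bova [2016]; see also Bollig and Farenholtz [2021].

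### 5.1 The Simulation Is Tight

Fix $k\ge1$ and consider the conjunctive query
$$q_k=S(x_1,\dots,x_k,y)\ \wedge\ \bigwedge_{j=1}^kS(z_{j1},\dots,z_{jk},x_j),$$
whose join variables are $x_1,\dots,x_k$.

We say that a tuple $S(a_1,\dots,a_k,b)$ has *address* $(a_1,\dots,a_k)$ and *points to* $b$. Let $\mathrm{ptr}(X)$ be the set of elements to which tuples of $X$ point. We say that $X$ *fires under* a set $\Pi$ of elements if some tuple of $X$ has all its address elements in $\Pi$. Thus $X\models q_k$ iff $X$ fires under $\mathrm{ptr}(X)$.

**Definition 5.1.** For $m\ge2$, take the complete ternary tree of height $m$. Give each node $u$ its own disjoint sets $K_{u,1},\dots,K_{u,k}$ of $m$ elements each, with union $K_u$, and one further element $c_u$.

The *table* $T_u$ consists of all tuples that have their address in $K_{u,1}\times\dots\times K_{u,k}$ and point into $K_{u'}$ for some neighbor $u'$ of $u$. The tuples with a given address form a *row*, so each table has $m^k$ rows.

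The database $D_m$ consists of all the tables and all the *loops* $S(c_u,\dots,c_u)$.

The size of $D_m$ is $n=\Theta(3^mm^{k+1})$, so $m=\Theta(\log n)$.

**Lemma 5.2.** *The lineage of $q_k$ on $D_m$ has an SDD of size $2^{O(m)}$.*

*Proof.* An SDD is negated by keeping its primes and negating its subs. We build every SDD together with its negation, which at most doubles the total size. We can then form the conjunction of SDDs $\alpha$ and $\beta$ on sibling vtree vertices as $\{(\alpha,\beta),(\neg\alpha,\bot)\}$.

Let $V_u$ consist of the tables and loops of $u$ and its descendants. Let $K_u^{\uparrow}$ be the set $K_{u'}$ of the parent $u'$ of $u$, or $\emptyset$ if $u$ is the root. For $\Gamma\subseteq K_u$ and $X\subseteq V_u$, define the *outcome*
$$o_{u,\Gamma}(X)=\big(\mathrm{ptr}(X)\cap K_u^{\uparrow},\ \ [X\text{ fires under }\Gamma\cup\mathrm{ptr}(X)]\big),$$
where the brackets denote a truth value. Working from the leaves up, we build a vtree for $V_u$, and on it an SDD for each condition $o_{u,\Gamma}(X)=o$. The lineage is the condition $o_{\mathrm{root},\emptyset}(X)=(\emptyset,1)$.

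Let $u$ have children $u_1,u_2,u_3$. (At a leaf, omit everything that refers to children.) The root of the vtree for $V_u$ has the loop of $u$ as its right child. Its left subtree joins, in any fixed way, a right-linear vtree for $T_u$ and the vtrees for $V_{u_1},V_{u_2},V_{u_3}$.

Fix $\Gamma$. For $X\subseteq V_u$, write $X_0=X\cap T_u$ and $X_i=X\cap V_{u_i}$. The *trace* of $X$ consists of
$$\Pi=\mathrm{ptr}(X_0),\qquad(\Pi_i,f_i)=o_{u_i,\,\Pi\cap K_{u_i}}(X_i)\quad(i=1,2,3),$$
$$f_0=[X_0\text{ fires under }\Gamma\cup\Pi_1\cup\Pi_2\cup\Pi_3].$$
There are $2^{O(m)}$ traces. Having a given trace is a conjunction of one condition on each of $X_0,\dots,X_3$. The conditions on $X_1,X_2,X_3$ already have SDDs. The condition on $X_0$ can be checked by reading $T_u$ once while remembering the pointers seen so far and one bit, so it has an SDD of size $2^{O(m)}$. We use these conjunctions as primes, which is allowed because every $X$ has exactly one trace.

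Pointers between tables go only along edges of the tree. Hence the first component of $o_{u,\Gamma}(X)$ is $\Pi\cap K_u^\uparrow$, and the second is 1 iff one of $f_0,\dots,f_3$ is 1 or the loop of $u$ is in $X$. For a fixed trace, the condition $o_{u,\Gamma}(X)=o$ is therefore a function of the loop variable alone, and we use it as the sub.

There are $2^{O(m)}$ choices of $u$, $\Gamma$ and $o$, and each adds $2^{O(m)}$ gates. ∎

**Lemma 5.3.** *Every OBDD for the lineage of $q_k$ on $D_m$ has size at least $2^{m^{k+1}/100}$.*

*Proof.* Read the tuples in the order of the OBDD. At a given time, call a row *touched* if one of its tuples has been read. Call a node *open* if at least half the rows of its table are touched, and *closed* otherwise. Call a tree edge *mixed* if it joins an open node to a closed one. Nodes start closed, open one at a time, and stay open.

We first show that every complete subtree of height $h\ge1$ has at least $h$ mixed edges at some time. For $h=1$, take the time at which its first node opens. For $h>1$, let the three subtrees below its root have at least $h-1$ mixed edges at times $t_1\le t_2\le t_3$ respectively. At time $t_2$ the first subtree has an open node and the third has a closed node. The path between these nodes contains a mixed edge outside the second subtree, which completes the induction.

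Fix a time with at least $m$ mixed edges. The tree has maximum degree 4, so an edge shares an endpoint with, or is joined by an edge to, at most 24 other edges. We can therefore greedily choose $p\ge m/25$ mixed edges $u_iu_i'$, with $u_i$ open and $u'_i$ closed, such that endpoints of different chosen edges are distinct and nonadjacent.

For each $i$, select one tuple that has been read from each touched row of $T_{u_i}$. More than half the rows of $T_{u'_i}$ are untouched, so two of the untouched rows have different first address elements. One of these two elements is pointed to by at most half of the selected tuples. Let $\mathbf d_i$ be the address of the corresponding untouched row, and discard the selected tuples that point to its first element. This leaves a set $G_i$ of at least $m^k/4$ tuples with distinct addresses. Let $G=\bigcup_iG_i$.

For $e\in G_i$ with address $(a_1,\dots,a_k)$, let
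$$Y_e=\{S(\mathbf d_i,a_j):j\in[k]\}.$$
No tuple of $Y_e$ has been read. We claim that for every $X\subseteq G$,
$$X\cup Y_e\models q_k\quad\Longleftrightarrow\quad e\in X .$$

No tuple of $G\cup Y_e$ points to the first element of $\mathbf d_i$. For $G_i$ this holds by construction. For $G_j$ with $j\ne i$ it holds because $u_j$ is not adjacent to $u_i'$. The tuples of $Y_e$ point into $K_{u_i}$. So the query can be satisfied only through the address of a tuple of $X$.

Such an address lies in some $K_{u_j}$. The nodes $u_j$ are pairwise nonadjacent, so no tuple of $G$ points into any $K_{u_j}$. The only elements of these sets that are pointed to are therefore $a_1,\dots,a_k$. The only address formed from them is $(a_1,\dots,a_k)$, and $e$ is the only tuple of $G$ with that address. This proves the claim.

Distinct subsets of $G$ thus give distinct subfunctions of the unread variables, and $|G|\ge m^{k+1}/100$. ∎

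Since $m=\Theta(\log n)$, the two lemmas give the following.

**Theorem 5.4.** *For every $k\ge1$ there are a conjunctive query with $k$ join variables and databases of arbitrarily large size $n$ on which its lineage has SDDs of size $n^{O(1)}$ and needs OBDDs of size $n^{\Omega(\log^kn)}$.*

### 5.2 An Exponential Gap with Inequalities

Section 3 depends on closure under homomorphisms, which fails once a query can test $y\neq y'$. Consider the following query over two binary relations, with all variables existentially quantified:
$$q^{\neq}=\bigvee_{i\in\{0,1\}}\Big(\big[S_i(x,y)\wedge S_{1-i}(z,x)\big]\ \vee\ \big[S_i(x,y)\wedge S_i(x',y')\wedge y\ne y'\big]\Big).$$
Its lineages are monotone 2-DNF formulas.

**Theorem 5.5.** *The lineage of $q^{\neq}$ has a polynomial-size SDD on every database. On the database $\{S_i(a,b):i\in\{0,1\},\ a,b\in[m]\}$, with $m\geq4$ even, every OBDD for it has size at least $2^{m/2}$.*

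*Proof.* Write $\Phi$ for the lineage. Let $\pi_i(X)$ be "none" if $X$ has no $S_i$-tuple, the common second element of its $S_i$-tuples if they all agree, and "many" otherwise. Then $\Phi(X)=1$ iff, for some $i$, either $\pi_i(X)$ is "many" or $X$ has an $S_i$-tuple whose first element is $\pi_{1-i}(X)$.

For the upper bound, fix a tuple $e\in D$. Use the vtree whose root has right child $e$ and a right-linear left subtree. Classify the sets $X\subseteq D\setminus\{e\}$ by
$$\big(\pi_0(X),\ \pi_1(X),\ \Phi(X),\ \Phi(X\cup\{e\})\big).$$
There are $O(n^2)$ classes. The first two entries also determine $\pi_0(X\cup\{e\})$ and $\pi_1(X\cup\{e\})$.

Membership in a given class can be tested by reading the tuples once with $O(n^2)$ states. We maintain $\pi_0$ and $\pi_1$ of the part of $X$ read so far, and we use two more bits to evaluate $\Phi(X)$ and $\Phi(X\cup\{e\})$ on the assumption that the first two entries are correct. At the end we check all four entries. These tests are the primes, and the last two entries of a class specify its sub as a function of $e$.

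For the lower bound, call each set $\{S_i(a,b):a\in[m]\}$ a *column*. Read the tuples in the order of the OBDD, and stop as soon as $m/2$ tuples of one column have been read. By symmetry, assume that these tuples form a set $G\subseteq\{S_0(a,b):a\in[m]\}$ for some fixed $b$.

Every column of $S_1$ still has more than $m/2\ge2$ unread tuples. So for each $S_0(a,b)\in G$ there is an unread tuple $S_1(c,a)$ with $c\ne b$. For $X\subseteq G$, the set $X\cup\{S_1(c,a)\}$ satisfies $q^{\neq}$ iff $S_0(a,b)\in X$. The $2^{m/2}$ subsets of $G$ therefore give distinct subfunctions. ∎

Bova and Szeider [2017, Section 1 and Figure 3] state that polynomial-size SDDs and polynomial-size OBDDs also capture the same UCQs with inequalities. Their argument builds on Jha and Suciu [2012] and has two cases: inversion-free queries have polynomial-size OBDDs, and all other queries need exponential-size structured d-DNNFs. The query $q^{\neq}$ satisfies neither conclusion, so the statement cannot hold for all UCQs with inequalities. Their result for UCQs without inequalities is not affected.

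## 6 Discussion

For a UCQ lineage, the treewidth of one efficiently computable database determines both SDD size and OBDD size up to quasipolynomials. SDDs can be better than OBDDs by a quasipolynomial of any degree, depending on the query, and never by more.

Our results concern the full lineage, in which every tuple is a variable. They do not extend to lineages in which some tuples have been fixed to true before compilation. A relation whose tuples are all fixed can express $y\neq y'$, so Theorem 5.5 gives an exponential gap in that setting.

Two questions remain open. First, for $k\ge2$, can an SDD be found in time polynomial in $n$ and the size of the best SDD? Lemma 5.2 suggests that an algorithm would have to use the ability of SDDs to guess, which our signature construction does not do. Second, is there a database-by-database characterization for FBDDs or decision-DNNFs? The treewidth of $D^*$ cannot provide one, because $q_V$ has polynomial-size FBDDs on databases where its SDDs are exponential [Jha and Suciu, 2013; Beame and Liew, 2015].
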